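\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Bit Complexity of Noise-Free Distributed Non-convex Optimization --- One Hessian per Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed methods leave saddle points by injecting noise or by exchanging Hessians. This paper shows that, without noise, exchanging Hessians is optimal in the worst case. For $m$ agents and sufficiently large dimension $n$, every deterministic protocol that finds an $\epsilon$-second-order stationary point must send $\Omega(mn^{2}\epsilon^{-3/2})$ bits. The bound allows arbitrary messages, any number of rounds, and unlimited local computation. It holds even for strict-saddle objectives with a unique local minimizer. A quantized trust-region method attains it up to a constant on networks of bounded diameter, and up to the logarithm of the diameter on every connected network. On the hard instances, noise at a single agent reduces the cost by a factor of $n$, up to logarithms.
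\end{abstract}

\section{Introduction}

Non-convex problems in learning, estimation and multi-agent control are often solved by agents that keep their data locally and communicate over links of limited capacity. Such problems have saddle points, so a useful guarantee must control curvature as well as the gradient.

The objectives studied here are
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^{m}f_i(x),\qquad \bar f=f/m,
\end{equation}
where $m\ge2$ and the smooth function $f_i:\mathbb R^n\to\mathbb R$ is known only to agent $i$. The agents are the vertices of an undirected graph $\mathcal G$. Qin, Cantoni and Pu~\cite{qin} prove second-order guarantees for noisy distributed gradient descent (\textbf{NDGD}),
\begin{equation}\label{eq:ndgd}
x_i^{t+1}=\sum_{j=1}^m w_{ij}x_j^{t}-\alpha\big(\nabla f_i(x_i^{t})+\mathbf n_i^{t}\big),
\end{equation}
with mixing weights $w_{ij}$, step-size $\alpha$ and Gaussian noise $\mathbf n_i^t$. Like much of the literature, they motivate the noise by the expense of the known deterministic alternative, which sends $n\times n$ matrices through the network.

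This motivation compares two existing families of algorithms, and leaves open whether the expense can be avoided. An agent knows its whole objective. It could compute its own eigenvectors, design a perturbation from its data, or send one summary that serves for many saddle points. It might also suffice to consult a few agents at each saddle point. The difficulty is to rule out all such strategies at once, for every agent and along a long sequence of saddle points.

\subsection{Main contributions}

Let $\Delta$ be the initial optimality gap, $L_H$ the Lipschitz constant of the Hessians, and $K=\Delta\sqrt{L_H}\,\epsilon^{-3/2}$. Up to a constant, $K$ is the iteration count of the cubic-regularized Newton method.
\begin{itemize}
\item Every deterministic protocol needs $\Omega(mn^2K)$ bits when $n\gtrsim K^2\log n$ (Theorem~\ref{thm:lower}). This is one dense matrix per agent and per Newton step. With $r$ random bits, the bound drops by at most a factor $2^r$, apart from an additive logarithm.
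\item A deterministic protocol uses $O(mn^2K\log(2R))$ bits, plus lower-order terms, on any network of diameter $R$ (Theorem~\ref{thm:upper}). For bounded diameter, the deterministic complexity is therefore $\Theta(mn^2K)$.
\item On the hard instances, standard randomized techniques need only $\widetilde O(mnK)$ bits, and so does deterministic computation of a first-order stationary point (Proposition~\ref{pro:noise}). The extra factor of $n$ is thus caused by escaping saddle points without noise.
\end{itemize}
The lower bound is the main result. The upper bounds combine known techniques and are proved here in order to count bits.

\subsection{Related work}

Distributed gradient descent~\cite{nedic} avoids strict saddles from random initial points under suitable conditions~\cite{daneshmand}, although unperturbed descent can be exponentially slow~\cite{du}. Random perturbations give polynomial rates in centralized~\cite{jin} and distributed~\cite{vlaski,qin} settings, including with compressed messages~\cite{avdiukhin,chen}. Randomized quantization can itself provide the perturbation~\cite{bo}. Second-order methods need $O(K)$ iterations~\cite{nesterov,curtis} and have distributed versions~\cite{ghosh,agafonov}. Encoding a Hessian relative to the previous one, as we do, appears in~\cite{islamov,alimisis}.

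In the oracle model, $\Omega(K)$ queries are necessary~\cite{carmon}, and a deterministic method needs $\Omega(n)$ gradients or Hessian--vector products to leave one saddle~\cite[Sec.~9.2]{dragomir}. Oracle bounds do not apply to agents that know their functions. Distributed non-convex lower bounds such as~\cite{sun,tyurin} restrict the form of the updates or of the messages. For unrestricted protocols, the convex bounds of~\cite{tsitsiklis,alistarh} are linear in $n$ up to logarithms. Larger bounds are known for linear systems and regression~\cite{vempala}, global non-convex minimization~\cite{alistarh}, and discrete local search~\cite{babichenko}. We know of no earlier result that determines the deterministic bit complexity of second-order stationarity.

For two agents and one saddle point, an $\Omega(n^2)$ bound is suggested by the classical cost of testing two matrices for equality. The work lies in multiplying it by $m$ and by $K$. Our adversary descends a tree and keeps two agents' candidate inputs overlapping by making each set more than half full. This idea comes from the work of Edmonds, Impagliazzo, Rudich and Sgall on the iterated universal relation~\cite{eirs}. We also use a counting lemma of Kaibel and Weltge~\cite{kaibel}. In the objective, the soft projection is taken from~\cite{carmon}, the smooth progress indicator is modeled on~\cite{arjevani}, and a chain of saddle points appears in~\cite{du}.

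\subsection{Paper Organization}

Section~\ref{sec:prelim} gives the model and the hard objectives. Section~\ref{sec:main} states the key lemmas and derives the theorems from them. The lemmas are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} applies the results to two classes of methods, and Section~\ref{sec:conclusion} discusses what remains open.

\subsection{Notation}

Write $[k]=\{1,\dots,k\}$, $\log=\log_2$, and $e_l$ for a standard basis vector. Vectors carry the Euclidean norm. Matrices, tensors and higher derivatives carry the operator norm. A three-way tensor $\tau$ defines a trilinear form $\tau[\cdot,\cdot,\cdot]$, and $(E\otimes s)[a,b,c]=(a^\top Eb)(s^\top c)$. A bar denotes the average over the $m$ agents. The \emph{density} of a subset of a finite set is its relative cardinality. The symbol $\widetilde O$ hides logarithmic factors. Absolute constants depend on no problem parameter.

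\section{Assumptions and Preliminary Results}\label{sec:prelim}

\subsection{Definitions and Assumptions}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
Each $\nabla f_i$ is $L_g$-Lipschitz and each $\nabla^2f_i$ is $L_H$-Lipschitz.
\end{assumption}

\begin{assumption}[Coercivity and initial gap]\label{as:gap}
The functions $f_1,\dots,f_m$ and $\|\nabla f\|$ are coercive, and $\bar f(0)-\inf\bar f\le\Delta$.
\end{assumption}

\begin{assumption}[Bounded gradient disagreement]\label{as:dis}
For all $i,j,x$, $\|\nabla f_i(x)-\nabla f_j(x)\|\le D$.
\end{assumption}

\begin{assumption}[Connected network]\label{as:net}
The graph $\mathcal G$ is connected and has diameter $R$.
\end{assumption}

These are the assumptions on the objective and the graph in the first main theorem of~\cite{qin}, with the gap made explicit. The lower bound holds even if the agents are given the following additional promise.

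\begin{assumption}[Strict saddle with one minimizer]\label{as:benign}
The function $f$ has exactly one local minimizer $x^\star$, and $\nabla^2f(x^\star)\succ0$. At every other stationary point, $\lambda_{\min}(\nabla^2f)<0$.
\end{assumption}

\begin{definition}[Second-order stationarity]
A point $x$ is $\epsilon$-second-order stationary if
\[
\|\nabla\bar f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2\bar f(x))\ge-\gamma,\qquad\text{where }\gamma=\sqrt{L_H\epsilon}.
\]
Throughout, $\kappa=L_g/\gamma$ and $K=\Delta\sqrt{L_H}\,\epsilon^{-3/2}$.
\end{definition}

\begin{definition}[Protocol]
In a deterministic protocol, bits are sent one at a time. The \emph{transcript}, meaning the string of bits sent so far, determines whether the protocol stops and, if not, which agent sends next. The bit sent by agent $i$, and its final output, are arbitrary functions of $f_i$ and the transcript. The \emph{cost} is the largest number of bits sent on an admissible input. The graph and all constants above are known to the agents.
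\end{definition}

In the lower bound, every agent hears every bit at no extra charge, and only agent $1$ must output a solution. The bound therefore applies to every graph. In the upper bounds, bits travel only along edges, each use of an edge is charged, and all agents output the same point.

\begin{remark}
The lower bound also covers the consensual criterion of~\cite{qin}. Suppose that local copies $x_i$ lie within $\zeta$ of their mean, that $\|\sum_i\nabla f_i(x_i)\|\le m\epsilon/2$, and that $\lambda_{\min}(\sum_i\nabla^2f_i(x_i))\ge-m\gamma/2$. If $4\zeta\le\min\{\epsilon/L_g,\gamma/L_H\}$, then $x_1$ is $\epsilon$-second-order stationary by Assumption~\ref{as:lip}.
\end{remark}

\subsection{A Family of Hard Objectives}\label{sec:family}

The minimizer will encode a path in a tree of depth $T$. At each node, the agents can learn the next edge by finding a direction of negative curvature, or by finding a common element of their private sets. Both will be shown to be expensive.

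Let $T\ge1$ and $n\ge C_0T^2\log(2n)$, where $C_0$ is a large absolute constant. Put
\[
k=\lfloor n/4\rfloor,\quad q=\lceil\sqrt k\,\rceil,\quad \mathcal H=[q]^5,\quad M=|\mathcal H|,\quad d=\lfloor n/(2T)\rfloor,\quad \ell=\lfloor m/2\rfloor .
\]
For large $C_0$,
\begin{equation}\label{eq:sizes}
k\ge\max\{1000,\;T^2,\;1+6q\},\qquad d\ge\max\{6q,\;8T\ln M\}.
\end{equation}

\emph{The tree.} Elements of $\mathcal H$ are \emph{letters}. A \emph{node} is a word $v$ of length $|v|\le T$, and $v|s$ is its prefix of length $s$. Nodes of length $T$ are \emph{leaves} and the others are \emph{internal}. For a letter $h$, let $\iota(h)=(e_{h_1},\dots,e_{h_5})\in\{0,1\}^{6q}$.

For every internal node $v$, fix $O_v\in\mathbb R^{d\times6q}$ with orthonormal columns, and define unit vectors $c_{vh}=O_v\iota(h)/\sqrt5$. These matrices can be chosen so that
\begin{equation}\label{eq:code}
c_v^\top c_{v'}\le4/5\qquad\text{whenever }|v|=|v'|\ge1\text{ and }v\ne v'.
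\end{equation}
For siblings this is automatic. If the $O_v$ are independent and uniformly distributed, each of the at most $M^{2T}$ other pairs fails with probability at most $e^{-0.32d}$, by the spherical cap bound~\cite{ball}. A union bound and~\eqref{eq:sizes} give~\eqref{eq:code}. Since $\|c_v+c_{v'}\|<1.9$, the \emph{caps}
\[
\{p:\ \|p\|\le1,\ c_v^\top p\ge0.95\}
\]
of distinct nodes of equal length are disjoint.

\emph{The private data.} Let
\[
\mathcal T=\{\tau\in\{\pm1\}^{k\times k\times(1+6q)}:\ \|\tau\|\le16\sqrt k\}.
\]
The norm of a tensor is at most four times its maximum over three $1/4$-nets of the unit spheres, each of size at most $9^k$. By Hoeffding's inequality, $\mathcal T$ has density at least $1-9^{3k}e^{-8k}\ge1/2$ among all sign tensors.

Agent $i$ holds a \emph{labeling}, which assigns to every internal node $v$ a set $X_{i,v}\subseteq\mathcal H$ and a tensor $\tau_{i,v}\in\mathcal T$. The agent \emph{accepts} a node if $h\in X_{i,v}$ for every prefix $vh$ of that node, including the node itself. For $i\le2\ell$, set
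\[
\varsigma_i=(-1)^{i+1},\qquad a_{i,v}=\begin{cases}1/3,&\text{if agent $i$ accepts $v$},\\-2/3,&\text{otherwise.}\end{cases}
\]
If $m$ is odd, set $\varsigma_m=0$ and $a_{m,v}=0$.

\emph{The objectives.} Write $x=(y_1,\dots,y_T,w)$ with $y_t\in\mathbb R^d$ and $w\in\mathbb R^{n-Td}$. With $\pi(y)=y/\sqrt{1+\|y\|^2}$, let $p_t=\pi(y_t)$ and $u=\pi(w)$. Let $u',u''\in\mathbb R^k$ be the first two blocks of $k$ coordinates of $u$.

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi_a(s)=\psi(100(s-a))$ and $\beta(s)=\int_{0}^{s}\psi_{0.95}$. For $|v|=t-1$, define the gate
\[
\Gamma_v=\Big(1-\psi\Big(\sum_{s=1}^{t-1}\big[1-\psi_{0.98}(c_{v|s}^\top p_s)\big]\Big)\Big)\Big(1-\sum_{|v'|=t}\psi_{0.96}(c_{v'}^\top p_t)\Big).
\]
Informally, $\Gamma_v$ is open when $p_1,\dots,p_{t-1}$ record the path to $v$ and $p_t$ records nothing yet. For parameters $\eta,\mu,\mu'\in(0,1]$, the unscaled objective of agent $i$ is
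\begin{equation}\label{eq:phi}
\varphi_i=\frac{\mu'}2\sum_{t=1}^T\|y_t\|^2+\frac\mu2\|w\|^2-V_i-\eta W_i,
\end{equation}
where
\[
V_i=\sum_{t=1}^T\sum_{|v|=t}a_{i,v}\,\beta(c_v^\top p_t),\qquad
W_i=\frac{\varsigma_i}{\sqrt k}\sum_{t=1}^T\sum_{|v|=t-1}\Gamma_v\;\tau_{i,v}\big[u',u'',(3,O_v^\top p_t)\big].
\]
The function $\varphi_i$ depends only on the labeling of agent $i$. All $T$ stages reuse the same block $w$, which is what allows each stage to cost order $n^2$ bits per agent.

\begin{lemma}\label{lem:reg}
There is an absolute constant $C_1\ge1$ such that, for all labelings and all $\eta,\mu,\mu'\in(0,1]$:
\begin{enumerate}
\item[i)] $\nabla\varphi_i$ and $\nabla^2\varphi_i$ are $C_1$-Lipschitz;
\item[ii)] $\varphi_i$ and $\|\nabla\bar\varphi\|$ are coercive, $\bar\varphi(0)-\inf\bar\varphi\le C_1T$, and $\|\nabla\varphi_i-\nabla\varphi_j\|\le C_1\sqrt T$;
\item[iii)] as functions of $(p_1,\dots,p_T,u)$ on the product of open unit balls, $V_i$ and $W_i$ have partial gradients of norm at most $C_1$ in each block.
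\end{enumerate}
\end{lemma}
The proof is in Section~\ref{sec:pf-reg}. The hard inputs are those described next.

\begin{definition}[Leading to a leaf]\label{def:lead}
The labelings \emph{lead to} the leaf $v^\star$ if:
\begin{enumerate}
\item[i)] $\bar a_v\ge1/9$ for every nonempty prefix $v$ of $v^\star$, and $\bar a_v\le-1/9$ for every other nonempty node;
\item[ii)] for every prefix $vh$ of $v^\star$, there is a matrix $E_v$ such that
\[
\frac1{m\sqrt k}\sum_{i=1}^m\varsigma_i\tau_{i,v}=E_v\otimes(1,\iota(h)),\qquad\|E_v\|\ge10^{-4}.
\]
\end{enumerate}
\end{definition}

\subsection{Other Useful Preliminary Results}

We use the bound $\sum_{j\le s}\binom Nj\le(eN/s)^s$ for $0<s\le N$, and the following three facts.

\begin{proposition}[Sauer--Shelah lemma~\cite{sauer}]\label{pro:sauer}
If $\mathcal A\subseteq\{\pm1\}^N$ has more than $\sum_{j\le s}\binom Nj$ elements, then there is a set of more than $s$ coordinates on which $\mathcal A$ realizes every sign pattern.
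\end{proposition}

\begin{proposition}[Kaibel--Weltge~\cite{kaibel}]\label{pro:kw}
Any family of more than $2^N$ ordered pairs of disjoint subsets of $[N]$ contains pairs $(X,Y)$ and $(X',Y')$ with $|X\cap Y'|=1$.
\end{proposition}

\begin{proposition}[Trust-region optimality~\cite{more}]\label{pro:tr}
Let $H$ be symmetric. If $s$ minimizes $g^\top s+\frac12s^\top Hs$ over $\|s\|\le r$, then some $\lambda\ge0$ satisfies $(H+\lambda I)s=-g$, $H+\lambda I\succeq0$ and $\lambda(r-\|s\|)=0$. Consequently, the minimum is at most $-\lambda r^2/2$.
\end{proposition}

\section{Main Results}\label{sec:main}

The first lemma shows that every approximate second-order stationary point reveals the leaf. It is proved in Section~\ref{sec:pf-land}.

\begin{lemma}\label{lem:land}
There are absolute constants $\eta,\mu,\mu',\theta\in(0,0.01)$ with the following property. Suppose that the labelings lead to $v^\star$. If $\|\nabla\bar\varphi(x)\|\le\theta$ and $\lambda_{\min}(\nabla^2\bar\varphi(x))\ge-\theta$, then
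\begin{equation}\label{eq:settled}
c_{v^\star|t}^\top\,p_t>0.99\qquad\text{for all }t\in[T].
\end{equation}
Moreover, $\bar\varphi$ satisfies Assumption~\ref{as:benign}.
\end{lemma}

The second lemma shows that even the last letter of the leaf is expensive to find. It is proved in Section~\ref{sec:pf-adv}.

\begin{lemma}\label{lem:adv}
Let $b_0=\lfloor k^2/10^6\rfloor$. Consider a deterministic protocol whose inputs are labelings and whose transcript determines an answer in $\mathcal H$. Suppose that, whenever the labelings lead to a leaf, the answer is the last letter of that leaf. Then more than $T\ell b_0$ bits are sent on some labelings that lead to a leaf.
\end{lemma}

Together they give the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $m\ge2$ and
\begin{equation}\label{eq:regime}
K\ge C,\qquad\kappa\ge C,\qquad D\ge C\epsilon\sqrt K,\qquad n\ge CK^2\log(2n).
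\end{equation}
Call an input admissible if it satisfies Assumptions~\ref{as:lip}--\ref{as:dis} and~\ref{as:benign}. Say that a protocol succeeds if agent $1$ outputs an $\epsilon$-second-order stationary point, or any point within distance $\sqrt{\epsilon/L_H}$ of $x^\star$.
\begin{enumerate}
\item[i)] A deterministic protocol that succeeds on every admissible input has cost at least
\[
c\,m\,n^2\,\frac{\Delta\sqrt{L_H}}{\epsilon^{3/2}}.
\]
\item[ii)] A protocol that uses $r$ uniform random bits in total, and succeeds with probability greater than $1/2$ on every admissible input, has worst-case cost at least $c\,2^{-r}mn^2K-5\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the constants of Lemmas~\ref{lem:reg} and~\ref{lem:land}, and put
\[
C_2=C_1/\theta,\qquad s=C_2\sqrt{\epsilon/L_H},\qquad T=\lfloor K/C_2^3\rfloor,\qquad f_i(x)=\frac{L_Hs^3}{C_1}\,\varphi_i(x/s).
\]
For large $C$, we have $T\ge1$ and $n\ge C_0T^2\log(2n)$. By Lemma~\ref{lem:reg}, the Hessians are $L_H$-Lipschitz and the gradients have Lipschitz constant $L_Hs=C_2\gamma\le L_g$. The gap is at most $L_Hs^3T\le\Delta$, and the disagreement is at most $L_Hs^2\sqrt T=C_2^2\epsilon\sqrt T\le D$. With Lemma~\ref{lem:land}, this shows that labelings leading to a leaf $v^\star$ give an admissible input.

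If $x$ is $\epsilon$-second-order stationary, then $\|\nabla\bar\varphi(x/s)\|\le\theta^2/C_1\le\theta$ and $\lambda_{\min}(\nabla^2\bar\varphi(x/s))\ge-\theta$. Thus~\eqref{eq:settled} holds at $x/s$. In particular, it holds at $x^\star/s$. Since $\pi$ is $1$-Lipschitz and $1/C_2<0.01$, either kind of successful output $x$ places the block $p_T$ of $x/s$ in the cap of $v^\star$.

The caps are disjoint, so agent $1$ can identify $v^\star$ and announce its last letter with $\lceil\log M\rceil\le5\log n$ bits. For a protocol of cost $B$ with $r\ge0$ random bits, do this for all $2^r$ seeds and take the majority answer. The resulting protocol is deterministic, and Lemma~\ref{lem:adv} gives
\[
2^r(B+5\log n)>T\ell b_0\ge c'mn^2K
\]
for an absolute $c'>0$. This proves ii). Taking $r=0$, $c=c'/2$ and $C$ large proves i).
\end{proof}

\begin{remark}
For fixed positive $L_g,L_H,\Delta,D$, the first three conditions in~\eqref{eq:regime} hold for all small $\epsilon$. Only the dimension condition is a real restriction. The theorem already applies when $\kappa$ is an absolute constant, so ill-conditioning plays no part in it.
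\end{remark}

The upper bounds rely on the following averaging routine, proved in Section~\ref{sec:pf-avg}.

\begin{lemma}\label{lem:avg}
Let Assumption~\ref{as:net} hold, and let the agents hold elements $z_i$ of an $N$-dimensional normed space. Agent $1$ can deterministically obtain $\bar z$ to within $\delta$, using $O(mN\log(2+RA/\delta))$ bits, in each of the following cases:
\begin{enumerate}
\item[i)] $\|z_i\|\le A$ for all $i$;
\item[ii)] the routine was last run, with the same $\delta$, on elements $z_i^-$ satisfying $\|z_i-z_i^-\|\le A$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:lip}--\ref{as:net} hold with $\kappa,K\ge1$, and put $\mathcal L=\log(2\kappa K+D/\epsilon)$. There is a deterministic protocol on $\mathcal G$ after which all agents hold the same $\epsilon$-second-order stationary point, with cost
\[
O\big(mn^2K\log(2R)+mn(n+K)\mathcal L\big).
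\]
Hence, if~\eqref{eq:regime} holds and $\mathcal L\le K$, the optimal deterministic cost lies between $\Omega(mn^2K)$ and $O(mn^2K\log(2R))$. On networks of bounded diameter it is $\Theta(mn^2\Delta\sqrt{L_H}\,\epsilon^{-3/2})$.
\end{theorem}

\begin{proof}
Replace $f_i(x)$ by $\sqrt{L_H}\,\epsilon^{-3/2}f_i(\sqrt{\epsilon/L_H}\,x)$. The parameters $(\epsilon,L_H,L_g,\Delta,D)$ become $(1,1,\kappa,K,D/\epsilon)$. If $\bar f(x)\le\bar f(0)$, then $\|\nabla\bar f(x)\|\le\sqrt{2\kappa K}$. At such a point, the local gradients have norm at most $\sqrt{2\kappa K}+D/\epsilon$, and $\bar f$ is $3\kappa K$-Lipschitz on the unit ball around $x$.

Start from $x=0$. In each iteration, agent $1$ obtains estimates $g$ and $H$ of $\nabla\bar f(x)$ and $\nabla^2\bar f(x)$ to within $0.01$. It computes $s$ and $\lambda$ as in Proposition~\ref{pro:tr} with radius $1/4$, and broadcasts $\tilde s$ with $\|\tilde s-s\|\le1/(600\kappa K)$. All agents move to $x+\tilde s$. They are told to stop if $\lambda\le1/2$.

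If $\lambda\le1/2$, then $\|g+Hs\|\le1/8$ and $H\succeq-I/2$. Therefore
\[
\|\nabla\bar f(x+\tilde s)\|\le\tfrac18+\tfrac1{100}+\tfrac1{400}+\tfrac1{32}+\tfrac1{600}<1,\qquad
\lambda_{\min}(\nabla^2\bar f(x+\tilde s))\ge-\tfrac12-\tfrac1{100}-\tfrac14-\tfrac1{600}>-1.
\]
If $\lambda>1/2$, then
\[
\bar f(x+\tilde s)-\bar f(x)\le-\tfrac1{64}+\tfrac1{400}+\tfrac1{3200}+\tfrac1{384}+\tfrac1{200}<-\tfrac1{200}.
\]
So the protocol stops at a correct point within $200K+1$ iterations.

Apply Lemma~\ref{lem:avg} to symmetric matrices with the spectral norm. The first Hessian costs $O(mn^2\log(2R\kappa))$ bits. Successive local Hessians differ by at most $1$, so each later Hessian costs $O(mn^2\log(2R))$ bits. Each gradient and each broadcast costs $O(mn(\mathcal L+\log(2R)))$ bits. Summing gives the stated cost. The final claims follow from Theorem~\ref{thm:lower}, since~\eqref{eq:regime} implies $K\le n$.
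\end{proof}

To measure what noise saves, we record the cost of gradient descent combined with a randomly started, inexact power method. Both ingredients are standard; compare~\cite{hardt,jin,avdiukhin}. The proof is in Section~\ref{sec:pf-noise}.

\begin{proposition}\label{pro:noise}
Let Assumptions~\ref{as:lip}--\ref{as:net} hold with $\kappa,K\ge1$, and let $0<\varrho<1$. There is a protocol on $\mathcal G$, randomized only at agent $1$, that returns an $\epsilon$-second-order stationary point with probability at least $1-\varrho$. Its cost is
\[
O\big(mn\kappa K\,\log(2n)\,\log(2K/\varrho)\,(\mathcal L+\log(2nR))\big).
\]
A point with $\|\nabla\bar f\|\le\epsilon$ can be found deterministically with $O(mn\kappa K(\mathcal L+\log(2R)))$ bits.
\end{proposition}

\begin{remark}
Take $\kappa=C$ in Theorem~\ref{thm:lower}. On that class, the cost is $\Omega(mn^2K)$ without noise and $\widetilde O(mnK)$ with noise. Moreover, by part ii) of the theorem, a cost of $mnK(\log n)^{O(1)}$ requires at least $\log n-O(\log\log n)$ random bits.
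\end{remark}

\section{Proofs}\label{sec:proofs}

We first treat the smoothness and the stationary points of~\eqref{eq:phi}, then the communication lower bound, and finally the two routines used for the upper bounds.

\subsection{Proof of Lemma~\ref{lem:reg}}\label{sec:pf-reg}

\begin{proof}
Call a map \emph{tame} if it and its first three derivatives are bounded by an absolute constant. The $j$-th derivative of $(1+\|y\|^2)^{-1/2}$ has norm $O((1+\|y\|)^{-1-j})$ for $j\le3$, so $\pi$ is tame. Hence $\beta(c_v^\top\pi(y))$ and $\psi_a(c_v^\top\pi(y))$ are tame. A finite sum of uniformly tame functions with disjoint closed supports is tame. As the caps are disjoint, the inner sum in $V_i$ is a tame function of $y_t$, and so is the second factor of $\Gamma_v$.

A sum of uniformly tame functions of different blocks has block-diagonal second and third derivatives, whose norms are bounded independently of the number of blocks. Thus $|V_i|=O(T)$, $\|\nabla V_i\|=O(\sqrt T)$, and the second and third derivatives of $V_i$ are $O(1)$.

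The first factor of $\Gamma_v$ is $1-\psi(U)$, where $U=\sum_sU_s(y_s)$ and each $U_s$ is tame and nonnegative. A nonnegative function whose Hessian is bounded by $C$ satisfies $\|\nabla U_s\|^2\le2CU_s$. The derivatives of $\psi(U)$ vanish unless $U\le1$, and in that case
\[
\|\nabla U\|^2=\sum_s\|\nabla U_s\|^2\le2CU\le2C.
\]
The second and third derivatives of $U$ are block diagonal. By the chain rule, $\Gamma_v$ is tame.

Let $|v|=t-1$. On the closed support of $\Gamma_v$, we have $c_{v|s}^\top p_s\ge0.98$ for $s<t$, and $c_{v'}^\top p_t\le0.97$ for all $|v'|=t$. These conditions are incompatible for two nodes of different lengths. For distinct nodes of equal length, they are incompatible because the caps are disjoint. So the gates have disjoint closed supports. Since $\|\tau_{i,v}\|\le16\sqrt k$, it follows that $W_i$ is tame.

Parts i) and ii) follow, because the remaining part of $\varphi_i$ is a positive definite quadratic common to all agents. For iii), at most one term of $V_i$ and one term of $W_i$ contribute to a given partial gradient at a given point, and each contribution is $O(1)$.
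\end{proof}

\subsection{Proof of Lemma~\ref{lem:land}}\label{sec:pf-land}

\begin{proof}
Choose, in this order,
\[
\eta=\frac{10^{-4}}{C_1},\quad\mu=\frac{10^{-4}\eta}4,\quad r_0=\frac{\mu}{4C_1},\quad\lambda_0=\frac{\mu r_0^2}{12},\quad\mu'=10^{-5}\lambda_0,\quad\theta'=\frac{\lambda_0}{100},
\]
and $\theta=\theta'\,(1+(3C_1/\mu')^2)^{-3/2}$. Let $x$ satisfy the two inequalities of the lemma.

We first express stationarity in the variables $p_t$ and $u$. The Jacobian of $\pi$ at $y$ is $J=(1+\|y\|^2)^{-1/2}(I-pp^\top)$, where $p=\pi(y)$. It satisfies
\[
\|J\|\le1,\qquad\|J^{-1}\|=(1+\|y\|^2)^{3/2},\qquad J^{-1}y=(1-\|p\|^2)^{-2}p.
\]
The partial gradient of $\bar\varphi$ in $y_t$ is $\mu'y_t-J\nabla_{p_t}(\bar V+\eta\bar W)$. Lemma~\ref{lem:reg}~iii) therefore gives $\|y_t\|\le3C_1/\mu'$, and the same bound holds for $w$. Multiplying by $J^{-1}$ yields
\begin{align}
\nu_tp_t&=\sum_{|v|=t}\bar a_v\,\beta'(c_v^\top p_t)\,c_v+\eta\nabla_{p_t}\bar W+\xi_t,&\nu_t&=\mu'(1-\|p_t\|^2)^{-2},\label{eq:statp}\\
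\nu u&=\eta\nabla_u\bar W+\xi,&\nu&=\mu(1-\|u\|^2)^{-2},\label{eq:statu}
\end{align}
with $\|\xi_t\|,\|\xi\|\le\theta'$. At most one term of the sum in~\eqref{eq:statp} is nonzero.

We will twice use the following implication, valid for any unit vector $c$:
\begin{equation}\label{eq:align}
\lambda\ge\lambda_0\ \text{ and }\ \|\nu_tp_t-\lambda c\|\le\lambda/100\quad\Longrightarrow\quad c^\top p_t>0.99.
\end{equation}
Indeed, the angle between $p_t$ and $c$ then has cosine at least $0.9999$. Also $\nu_t\ge0.99\lambda_0$, so $(1-\|p_t\|^2)^2\le10^{-5}/0.99$ and $\|p_t\|\ge0.998$.

Suppose that~\eqref{eq:settled} fails. Let $t$ be the first index at which it fails, and write $c=c_{v^\star|t}$.

\emph{Step 1: the gate of stage $t$ is open.} Suppose that $c_v^\top p_t\ge0.96$ for some $|v|=t$. Then $\beta'(c_v^\top p_t)=1$, and~\eqref{eq:statp} gives
\[
\|\nu_tp_t-\bar a_vc_v\|\le\eta C_1+\theta'\le2\cdot10^{-4}.
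\]
If $v\ne v^\star|t$, then $\bar a_v\le-1/9$, which contradicts $c_v^\top p_t>0$. If $v=v^\star|t$, then $\bar a_v\ge1/9$, and~\eqref{eq:align} contradicts the choice of $t$.

Hence $c_v^\top p_t<0.96$ for all $|v|=t$. Since~\eqref{eq:settled} holds before $t$, the gate of $v^\star|(t-1)$ equals $1$ in a neighborhood of $(y_1,\dots,y_T)$, and all other gates vanish there. By Definition~\ref{def:lead}~ii), in this neighborhood and for every $w$,
\begin{equation}\label{eq:open}
\bar W=\Lambda\Phi,\qquad\Lambda=3+\sqrt5\,c^\top p_t\in[1/2,6],\qquad\Phi=u'^\top Eu'',
\end{equation}
where $\|E\|\ge10^{-4}$.

\emph{Step 2: the block $w$ has left the saddle.} Keep $y_1,\dots,y_T$ fixed. Since $\pi(w)=w+O(\|w\|^3)$, the Hessian of $\bar\varphi$ in $w$ at $w=0$ has smallest eigenvalue $\mu-\eta\Lambda\|E\|\le-\mu$. At $x$, the smallest eigenvalue of this block is at least $-\theta\ge-\mu/2$. Lemma~\ref{lem:reg}~i) gives $\|w\|\ge\mu/(2C_1)=2r_0$, so $\|u\|\ge r_0$. The inner product of~\eqref{eq:statu} with $u$ gives
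\[
2\eta\Lambda\Phi\ge\mu r_0^2-\theta'\ge\mu r_0^2/2.
\]
By~\eqref{eq:open}, $\eta\nabla_{p_t}\bar W=\lambda c$ with $\lambda=\sqrt5\,\eta\Phi\ge\lambda_0$. So $p_t$ is pulled toward the correct child, whichever escape direction $w$ has taken.

\emph{Step 3: this pull cannot be balanced.} Suppose that $p_t$ lies in the cap of some $v\ne v^\star|t$ with $|v|=t$. Then $c^\top p_t<0.95\le c_v^\top p_t$. Take the inner product of~\eqref{eq:statp} with $c-c_v$. The left side is negative. By~\eqref{eq:code}, the right side is at least
\[
\big(\lambda+|\bar a_v|\,\beta'(c_v^\top p_t)\big)(1-c^\top c_v)-2\theta'\ge\lambda_0/5-2\theta'>0.
\]
So $p_t$ lies in no such cap, and the sum in~\eqref{eq:statp} is a nonnegative multiple of $c$. Now~\eqref{eq:align} contradicts the choice of $t$. This proves~\eqref{eq:settled}.

Finally,~\eqref{eq:settled} defines an open convex set in the coordinates $(p_1,\dots,p_T,u)$. On this set, $\bar W=0$ and $\bar V$ is affine. Also $\|y\|^2=\|p\|^2/(1-\|p\|^2)$ is strongly convex in $p$. Hence the set contains at most one stationary point, and the Hessian there is positive definite in either coordinate system. By~\eqref{eq:settled}, every stationary point with positive semidefinite Hessian lies in the set. A global minimizer exists by coercivity, so Assumption~\ref{as:benign} holds.
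\end{proof}

\subsection{Proof of Lemma~\ref{lem:adv}}\label{sec:pf-adv}

Agents $2j-1$ and $2j$ form pair $j\in[\ell]$. For each pair, an adversary keeps many candidate inputs in which the two tensors cancel and the two sets are disjoint, throughout the current subtree. Such inputs lead nowhere. After every $\ell b_0$ bits, the adversary combines one agent's half of one candidate with the other agent's half of another. This creates an edge to one child.

Lemma~\ref{lem:step} shows that this can be done while restoring the density of candidates below that child to $1/2$, so losses do not accumulate with depth. Lemma~\ref{lem:width} aligns the curvature created by different pairs, so that it survives averaging over the agents.

Let $\mathcal Z$ be the set of ordered pairs $(X,Y)$ of disjoint subsets of $\mathcal H$. It is a product over the letters, each letter having three states. Let $\Omega$ be a nonempty finite set and $\mathcal D\subseteq\mathcal Z\times\mathcal T\times\Omega^{\mathcal H}$. Write $\mathcal D(z,\tau)\subseteq\Omega^{\mathcal H}$ for the fiber over $(z,\tau)$, and $\mathcal D^h(z,\tau)\subseteq\Omega$ for its projection to coordinate $h$.

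\begin{lemma}\label{lem:step}
Let $\mathcal D$ have density at least $2^{-b}$, where $b\ge1$ is an integer. Call a letter $h$ \emph{good} if there are $z=(X,Y)$ and $z'=(X',Y')$ in $\mathcal Z$, and a set $\mathcal S\subseteq\mathcal T$ of density at least $2^{-320b}$, such that:
\begin{enumerate}
\item[i)] $X\cap Y'=\{h\}$;
\item[ii)] for every $\tau\in\mathcal S$, both $\mathcal D^h(z,\tau)$ and $\mathcal D^h(z',\tau)$ have density at least $3/4$.
\end{enumerate}
Then fewer than $100b$ letters are not good.
\end{lemma}

\begin{proof}
It suffices to find a good letter in an arbitrary set $\mathcal I$ of $100b$ letters. By averaging, fix the states of the letters outside $\mathcal I$ so that the corresponding section of $\mathcal D$ has density at least $2^{-b}$. From now on, $z$ ranges over the $3^{100b}$ remaining choices.

Call $(z,\tau)$ \emph{heavy} if $\mathcal D(z,\tau)$ has density at least $2^{-b-1}$. The heavy pairs have density at least $2^{-b-1}$. For a heavy pair, let $\mathcal B(z,\tau)$ be the set of $h\in\mathcal I$ for which $\mathcal D^h(z,\tau)$ has density below $3/4$. A fiber is contained in the product of its projections, so $(3/4)^{|\mathcal B(z,\tau)|}\ge2^{-b-1}$. Hence $|\mathcal B(z,\tau)|\le5b$.

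Call $\tau$ \emph{rich} if $(z,\tau)$ is heavy for at least a $2^{-b-2}$ fraction of the $z$. The rich tensors have density at least $2^{-b-2}\ge2^{-3b}$. Fix a rich $\tau$, and group its heavy $z$ according to the set $\mathcal B=\mathcal B(z,\tau)$ and the states of $z$ on $\mathcal B$. The number of groups is at most
\[
\sum_{s\le5b}\binom{100b}{s}3^s\le(60e)^{5b}\le2^{37b}.
\]
Some group therefore has at least $2^{-40b}\,3^{100b}>2^{100b}$ members. They agree outside $\mathcal I\setminus\mathcal B$, and a letter on which two members agree cannot lie in $X\cap Y'$. Proposition~\ref{pro:kw}, applied on $\mathcal I\setminus\mathcal B$, gives members $z,z'$ with $X\cap Y'=\{h\}$ for some $h\in\mathcal I\setminus\mathcal B$. Since $h\notin\mathcal B$, the density condition in ii) holds for this $\tau$.

There are at most $9^{100b}\le2^{317b}$ pairs $(z,z')$, and the pair determines $h$. One pair therefore serves a set of rich tensors of density at least $2^{-320b}$.
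\end{proof}

\begin{lemma}\label{lem:width}
Let $h\in\mathcal H$, and let $\mathcal S$ have density at least $2^{-k^2/1000}$ among all sign tensors. To every $(\rho,\sigma)\in[k]\times\{\pm1\}^k$ one can assign $\tau,\tau'\in\mathcal S$ and a matrix $E(\rho,\sigma)$ so that
\[
\tau-\tau'=E(\rho,\sigma)\otimes(1,\iota(h))\qquad\text{and}\qquad\mathbb E\big[e_\rho^\top E(\rho,\sigma)\,\sigma\big]\ge k/500,
\]
where the expectation is over uniform $(\rho,\sigma)$.
\end{lemma}

\begin{proof}
Call two sign tensors equivalent if their difference has the form $E\otimes(1,\iota(h))$. The vector $(1,\iota(h))$ has six nonzero coordinates. At each of the $k^2$ matrix positions, the equivalence identifies the all-plus and all-minus patterns on these six coordinates, and nothing else. The number of classes is thus $(63/64)^{k^2}$ times the number of sign tensors. Some class contains at least
\[
(64/63)^{k^2}\,2^{-k^2/1000}\ge2^{k^2/50}>(1000e)^{k^2/1000}
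\]
members of $\mathcal S$. They have distinct first slices in $\{\pm1\}^{k\times k}$. By Proposition~\ref{pro:sauer}, these slices realize every sign pattern on some set $\mathcal J$ of at least $k^2/1000$ positions.

Let $\mathcal J_\rho=\{l:(\rho,l)\in\mathcal J\}$. Among these members, choose $\tau$ and $\tau'$ whose first slices equal $\sigma_l$ and $-\sigma_l$, respectively, at each position $(\rho,l)$ with $l\in\mathcal J_\rho$. Make the choice depend only on $\rho$ and $(\sigma_l)_{l\in\mathcal J_\rho}$. The columns in $\mathcal J_\rho$ contribute $2|\mathcal J_\rho|$ to $e_\rho^\top E\sigma$, and the other columns contribute zero in expectation. The expectation is therefore $2|\mathcal J|/k\ge k/500$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Suppose that at most $T\ell b_0$ bits are sent whenever the labelings lead to a leaf. Extend the protocol arbitrarily to all labelings, and cut it off after $T\ell b_0$ bits.

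A labeling of agent $i$ is \emph{consistent} with a transcript if it produces each bit attributed to that agent, given the preceding bits. If every agent has a consistent labeling, then these labelings together produce the transcript.

Let $\Omega_0$ be a singleton and $\Omega_s=\mathcal Z\times\mathcal T\times\Omega_{s-1}^{\mathcal H}$. An element $\omega\in\Omega_{T-|v|}$ assigns a triple $(X,Y,\tau)$, with $X\cap Y=\emptyset$, to every internal node of the subtree rooted at $v$. Its \emph{left half} consists of the labels $(X,\tau)$, and its \emph{right half} of the labels $(Y,\tau)$.

The adversary works in $T$ phases. After phase $t$, it has a transcript, a node $v$ of length $t$, and fixed labels for all paired agents at the proper prefixes of $v$. It also has a nonempty set $\mathcal D_j\subseteq\Omega_{T-t}$ for each pair $j$. Each pair is either \emph{live} or permanently \emph{retired}. The following invariants hold.
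\begin{enumerate}
\item[(a)] For every $\omega\in\mathcal D_j$, agent $2j-1$ has a consistent labeling that carries its fixed labels and equals the left half of $\omega$ on the subtree at $v$. The same holds for agent $2j$ with the right half.
\item[(b)] If pair $j$ is live, then $\mathcal D_j$ has density at least $1/2$. At most $t\ell/(6T)$ pairs are retired.
\end{enumerate}
Initially the transcript is empty, $v$ is the root, $\mathcal D_j=\Omega_T$, and all pairs are live. An unpaired agent is given an arbitrary fixed labeling and follows the protocol. Each phase has three steps.

\emph{Step 1: communication.} Run the protocol for $\ell b_0$ further bits, or until it stops. When an agent of pair $j$ speaks, choose for every $\omega\in\mathcal D_j$ a labeling of that agent as in (a). Append the bit sent for at least half of the $\omega$, and delete the other $\omega$ from $\mathcal D_j$. This preserves (a) and keeps $\mathcal D_j$ nonempty. If pair $j$ sends $b_j$ bits in this phase, then $\sum_jb_j\le\ell b_0$, and for a live pair $\mathcal D_j$ now has density at least $2^{-b_j-1}$.

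\emph{Step 2: choice of the letter.} Apply Lemma~\ref{lem:step} to each live pair with $b=b_j+1$. The number of combinations of a live pair and a letter that is not good for it is at most
\[
\sum_j100(b_j+1)\le200\,\ell b_0\le\ell k^2/5000.
\]
In phase $T$ the protocol has already stopped, and we exclude the letter that it answers. At least $M-1\ge k^{5/2}/2$ letters remain. Some remaining letter $h$ therefore fails to be good for at most $\ell/(2500\sqrt k)\le\ell/(6T)$ live pairs, using~\eqref{eq:sizes}. Choose this $h$ and retire those pairs.

\emph{Step 3: choice of the labels at $v$.} For a retired pair, take any $\omega\in\mathcal D_j$, with triple $(X,Y,\tau)$ at $v$. Fix the labels $(X,\tau)$ and $(Y,\tau)$, and replace $\mathcal D_j$ by the singleton containing the $h$-component of $\omega$.

For a live pair, let $z_j=(X_j,Y_j)$, $z_j'=(X_j',Y_j')$ and $\mathcal S_j$ show that $h$ is good. For tensors $\tau_j,\tau_j'\in\mathcal S_j$ chosen below, fix the label $(X_j,\tau_j)$ for agent $2j-1$ and the label $(Y_j',\tau_j')$ for agent $2j$. Replace $\mathcal D_j$ by
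\[
\mathcal D_j^h(z_j,\tau_j)\cap\mathcal D_j^h(z_j',\tau_j'),
\]
which has density at least $1/2$. Each element of this set extends to an old candidate with data $(z_j,\tau_j)$ at $v$, which supplies a labeling for agent $2j-1$. It also extends to an old candidate with data $(z_j',\tau_j')$, which supplies a labeling for agent $2j$. So (a) and (b) hold at the node $vh$.

It remains to choose the tensors. Call a live pair \emph{quiet} if $b_j\le2b_0$. There are at least $\ell/2-\ell/6=\ell/3$ quiet pairs. For the other live pairs, take $\tau_j=\tau_j'$. For a quiet pair, the density of $\mathcal S_j$ among all sign tensors is at least
\[
2^{-320(2b_0+1)-1}\ge2^{-961b_0}\ge2^{-k^2/1000}.
\]
Apply Lemma~\ref{lem:width} to each quiet pair and add the expectations. Some single $(\rho,\sigma)$ satisfies
\[
\sum_{j\text{ quiet}}e_\rho^\top E_j(\rho,\sigma)\,\sigma\ge\frac{\ell k}{1500}.
\]
Use the tensors assigned to this $(\rho,\sigma)$. The tensors of all other pairs cancel, so
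\begin{equation}\label{eq:curv}
\frac1{m\sqrt k}\sum_{i=1}^m\varsigma_i\tau_{i,v}=E_v\otimes(1,\iota(h)),\qquad\|E_v\|\ge\frac{e_\rho^\top E_v\sigma}{\sqrt k}\ge\frac{\ell}{1500\,m}\ge10^{-4},
\end{equation}
where we used $m\le3\ell$. This completes the phase.

After phase $T$, the adversary is at a leaf $v^\star$. By (a), there are consistent labelings that carry all the fixed labels. We check that they lead to $v^\star$. Condition ii) of Definition~\ref{def:lead} is~\eqref{eq:curv}.

For condition i), at least $5\ell/6$ pairs are still live, and both agents of such a pair accept every prefix of $v^\star$. For each nonempty prefix $v$,
\[
\bar a_v\ge\frac{2\ell}m\Big(\frac56\cdot\frac13-\frac16\cdot\frac23\Big)=\frac{\ell}{3m}\ge\frac19.
\]
Any other nonempty node $v'$ first leaves the path at some prefix $v$, by a letter $h'$ different from the chosen letter $h$. In every pair, the intersection of the two sets at $v$ is contained in $\{h\}$. So at most one agent of each pair accepts $v'$, whatever the labels away from the path may be. Hence $\bar a_{v'}\le-\ell/(3m)\le-1/9$.

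These labelings lead to $v^\star$ and produce the adversary's transcript. By Step 2, the last letter of $v^\star$ differs from the answer of the protocol, which is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}\label{sec:pf-avg}

\begin{proof}
Use a breadth-first spanning tree rooted at agent $1$. Its depth is at most $R$. Let $m_i$ be the size of the subtree at agent $i$. Working upward from the leaves, agent $i$ forms
\[
s_i=\frac1{m_i}\Big(z_i+\sum_{j\text{ child of }i}m_j\hat s_j\Big)
\]
and, if $i\ne1$, sends its parent an approximation $\hat s_i$ with $\|\hat s_i-s_i\|\le\delta/R$. Each level adds at most $\delta/R$ to the error. Thus every $s_i$ and every $\hat s_i$ is within $\delta$ of the true subtree average.

It follows that $s_i$ lies in a ball of radius $A+2\delta$ whose center is known to the parent. The center is $0$ in case i), and the previous $\hat s_i$ in case ii). By the volume bound, this ball has a $(\delta/R)$-net with at most $(1+2R(A+2\delta)/\delta)^N$ points. Agent $i$ sends the index of a nearest point.
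\end{proof}

\subsection{Proof of Proposition~\ref{pro:noise}}\label{sec:pf-noise}

\begin{proof}
Normalize as in Theorem~\ref{thm:upper} and start from $x=0$. Write $H=\nabla^2\bar f(x)$. In each iteration, agent $1$ obtains $g$ within $0.01$ of $\nabla\bar f(x)$.

If $\|g\|\ge1/2$, it takes the step $-g/(4\kappa\|g\|)$, which decreases $\bar f$ by at least $0.09/\kappa$. Otherwise it searches for a unit vector $v$ with $v^\top Hv\le-1/2$. If it finds one, it takes the step $s=\pm v/2$ with $g^\top s\le0$, which decreases $\bar f$ by at least $\frac1{16}-\frac1{48}-\frac1{200}>0.03$. If it finds none, it stops.

Steps are broadcast to within $1/(600\kappa^2K)$, which changes $\bar f$ by at most $1/(200\kappa)$. There are therefore $O(\kappa K)$ gradient steps and $O(K)$ searches. Stopping before the first search proves the claim about first-order stationarity.

A search consists of $O(\log(2K/\varrho))$ independent trials. A trial starts from a uniform $v\in\{\pm n^{-1/2}\}^n$ and has $O(\kappa\log(2n))$ steps. In each step, agent $1$ broadcasts a rounding of $v$ and uses Lemma~\ref{lem:avg} to obtain $y$ with $\|y-Hv\|\le\delta=1/(160\sqrt n)$. This costs $O(mn\log(2nR\kappa))$ bits. If $v^\top y\le-0.6$, the search returns $v$, which then satisfies $v^\top Hv\le-1/2$. Otherwise $v$ is replaced by the unit vector $v^+$ in the direction of $v-y/(2\kappa)$.

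Suppose that $\lambda_{\min}(H)<-1$, with unit eigenvector $e$. Put $P=I-H/(2\kappa)$. Then $P\succeq I/2$, $Pe=\|P\|e$, and $\|P\|\ge1+0.5/\kappa$. In a step that does not return, $v^\top Hv\ge-0.7$, so
\[
\|Pv\|^2\le\|P\|\,v^\top Pv\le\|P\|(1+0.35/\kappa),\qquad\text{and hence}\qquad\frac{\|P\|}{\|Pv\|}\ge1+\frac1{20\kappa}.
\]
Also $v^+$ is within $2\delta/\kappa$ of $Pv/\|Pv\|$. Therefore $|e^\top v|\ge1/(2\sqrt n)$ implies
\[
|e^\top v^+|\ge\Big(1+\frac1{20\kappa}\Big)|e^\top v|-\frac{2\delta}\kappa\ge\Big(1+\frac1{40\kappa}\Big)|e^\top v|.
\]
Since $|e^\top v|\le1$, a trial that starts with $|e^\top v|\ge1/(2\sqrt n)$ returns within $O(\kappa\log(2n))$ steps. By the Paley--Zygmund inequality, such a start has probability at least $3/16$. A union bound over the searches shows that the protocol stops at a point with $\lambda_{\min}(H)<-1$ with probability at most $\varrho$. At termination, $\|\nabla\bar f\|\le0.51$. Multiplying the counts gives the stated cost.
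\end{proof}

\section{Examples}\label{sec:examples}

Both examples are consequences of the theorems, in the regime~\eqref{eq:regime} with $\mathcal L\le K$.

\subsection{Gradient Methods on Sparse Networks}

Consider a deterministic method on a graph of bounded degree that sends $O(1)$ vectors per edge and iteration, with $b$ bits per coordinate. This includes quantized gradient tracking. It also includes quantized versions of~\eqref{eq:ndgd} in which $\mathbf n_i^t$ is a fixed dither, the output of a generator with a fixed seed, or a perturbation computed from the local Hessian. An iteration costs $O(mnb)$ bits. By Theorem~\ref{thm:lower}, such a method needs $\Omega(nK/b)$ iterations on some strict-saddle objective with a unique local minimizer.

\subsection{Second-Order Methods on a Star}

On a star, $R\le2$ and the optimal deterministic cost is $\Theta(mn^2K)$. It is attained when every worker sends $O(1)$ bits per Hessian entry, on average, in every iteration. In the worst case, deterministic sparse or low-rank compression, reuse of old Hessians, local steps, and deterministic selection of workers can improve on this by at most a constant factor.

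\section{Conclusions and Discussion}\label{sec:conclusion}

In high dimension, a network without randomness must in the worst case send the equivalent of one Hessian per agent for each of $\Theta(\epsilon^{-3/2})$ steps, and this amount suffices when the diameter is bounded. Randomness, as used in \textbf{NDGD}, is therefore necessary for second-order guarantees at a communication cost nearly linear in the dimension.

The results have limits. The lower bound requires $n\gtrsim K^2\log n$, and its objectives have descriptions of exponential length in $K$, so more structured problems may be cheaper. A factor $\log(2R)$ separates the bounds on networks of large diameter. The nets in Lemma~\ref{lem:avg} are not computationally efficient; rounding each entry instead costs a further factor $O(\log(2n))$ in bits. Finally, Theorem~\ref{thm:lower}~ii) gives a necessary number of random bits, and we have not shown that this number suffices.

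\end{document}
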